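# Exclusion Power and the Least Stochastic Passive Radius of Systems with Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastically weakly passive system satisfies the passivity inequality only outside a ball. The radius of this ball, and the dissipation rate outside it, are usually read off from one chosen storage function. This paper determines what their best values measure. We consider Lipschitz systems of dimension at least two with a constant input matrix, unconstrained inputs, and bounded, uniformly nondegenerate noise. One storage function with bounded Hessian and quadratic dissipation at infinity is assumed to exist. For all but countably many radii, the best dissipation rate outside a ball equals the least average power with which a fully informed controller can keep the state out of that ball forever. Hence the least radius of strict state weak passivity is the supremum of the radii that can be excluded with arbitrarily small power. For linear systems in this class, strictness can be dropped and the controller can be taken passive. We also prove that a linear system whose additive noise reaches the output is weakly passive only if it has a strict quadratic storage function. Quadratic storage functions can nevertheless overestimate the least radius by an arbitrarily large factor.

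## 1. Introduction

Passivity [1] and its stochastic version [2] turn an energy balance into a stability guarantee. Noise that does not vanish at the desired state destroys this balance near that state. Fang and Gao [3] therefore introduced stochastic weak passivity, which requires the passivity inequality only outside a ball. They called its radius the stochastic passive radius. Together with the dissipation rate outside the ball, this radius enters their estimates of recurrence times and of the invariant measure. Cordoni, Di Persio and Muradore [4] developed the same notion for port-Hamiltonian systems under the name of ultimate stochastic passivity.

In these works the radius and the rate belong to a chosen storage function. We ask how small the radius can be over all storage functions, and what prevents it from being smaller. The answer rests on the fact that a controller can draw energy from the noise and spend it on holding the state away from the desired point. For the class of systems specified in Section 3.2, we prove that this is the only obstruction. If no controller of average power $p$ can keep the state out of a ball, then smooth storage functions certify every rate below $p$ outside every larger ball.

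To our knowledge, no converse of this kind is available for weak passivity. Khong and van der Schaft [5] proved converse passivity theorems for deterministic input-output maps. Ackermann, Kruse and Tappe [6] characterized stochastic passivity on the whole state space, including linear systems with multiplicative noise. In physics, work extraction by continuous feedback is analyzed in [7], and the power needed to maintain a distribution of a jump process in [8]. The closest results in optimal control are the duality with smooth subsolutions of Fleming and Vermes [9] and the state-constrained theory of Lasry and Lions [10]. The latter treats bounded domains, with controls acting in every direction at superlinear cost. Here the domain is unbounded, the input may act in a single direction, and the cost is linear in an unbounded input.

For linear systems with additive noise, [3] gives a sufficient matrix condition for weak passivity and a formula for the radius. We show that the condition is necessary whenever the noise reaches the output, with no controllability or observability assumption. The formula, in contrast, can be arbitrarily far from optimal.

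Section 2 collects definitions and standard facts. Section 3 gives the direct implication and states the problem. Section 4 proves the converse. Section 5 treats linear systems and an explicit nonlinear example, and Section 6 concludes.

## 2. Preliminaries of stochastic weak passivity

Consider the Itô system

$$
dx=(f(x)+Bu)\,dt+h(x)\,d\omega,\qquad y=y(x), \tag{1}
$$

where $x\in\mathbb R^n$, $u,y\in\mathbb R^m$, $\omega$ is a standard Wiener process, and $f,h,y$ are globally Lipschitz. Its generator is

$$
\mathcal L V=(f+Bu)^\top\nabla V+\tfrac12\operatorname{tr}(hh^\top\nabla^2V),
$$

and $\mathcal L_0$ is the generator for $u=0$. The desired state is the origin. We write $\mathbb B_R=\{|x|\le R\}$, and $\tau_R$ for the hitting time of $\mathbb B_R$. The letter $c$ denotes positive constants that may change from line to line. "Least" and "best" refer to infima and suprema.

**Definition 1 (Stochastic Weak Passivity [3]).** System (1) is *weakly passive with radius $R$* if some $V\in C^2(\mathbb R^n;\mathbb R_{\ge0})$ satisfies $\mathcal LV\le u^\top y$ for all $u$ and all $|x|\ge R$. It is *strictly state weakly passive with radius $R$* if the right side can be replaced by $u^\top y-\delta'|x|^2$ for some $\delta'>0$.

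In [3] the center of the ball is also the only minimum point of $V$. This can always be arranged. Replace $V$ by $(1-\chi)(V+1)+\chi|x|^2$, where $\chi$ is a cutoff supported inside the ball and equal to one near the origin.

**Definition 2 (Power of a Controller).** A *controller* is a progressively measurable, locally integrable input $u$ on a filtered probability space carrying the Wiener process $\omega$. For $p\in\mathbb R$, it is *$p$-passive* if there is a nonnegative adapted càdlàg process $S$, with $\mathrm ES_0<\infty$, such that

$$
S_t+\int_0^t(u^\top y-p)\,ds
$$

is a local supermartingale. It is *passive* if it is $0$-passive.

Here $S$ is the energy stored in the controller and $p$ is its power supply. Stochastically passive systems connected in negative feedback are passive controllers. A controller may observe the past of the state and the noise, and may randomize. A sufficient condition for $p$-passivity is

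$$
\mathrm E\sup_{t\ge0}W_t<\infty,\qquad W_t=\int_0^t(u^\top y-p)\,ds, \tag{2}
$$

since one can then take $S_t=\mathrm E[\sup W\mid\mathcal F_t]-W_t$.

We use three standard facts about diffusions with Lipschitz coefficients and uniformly nondegenerate noise [11, 12, 13].

- Every tube around a continuous path from the initial state, over a finite time interval, has positive probability.
- If $n\ge2$, a given point other than the initial state is almost surely never hit.
- If a radially unbounded $V\ge0$ satisfies $\mathcal LV\le c-V/c$, then the diffusion is ergodic and its invariant measure has full support.

We also need the strict Kalman–Yakubovich–Popov lemma.

**Lemma 1 (KYP Lemma [14]).** *Let $A_1,B_1$ be real matrices, with $A_1$ having no eigenvalue on the imaginary axis. Let $F(z,v)$ be a Hermitian form with real coefficients. Suppose that $F(z,v)<0$ for every nonzero complex pair $(z,v)$ such that either $z=0$ or $i\varpi z=A_1z+B_1v$ for some real $\varpi$. Then there is a real symmetric $P$ for which $z^\top P(A_1z+B_1v)+F(z,v)$ is negative definite.*

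## 3. Loss of exclusion and problem setting

### 3.1. Loss of exclusion

**Definition 3 (Best Rate and Exclusion Power).** For $R>0$, the *best rate* $k(R)$ is the supremum of the numbers $k\in\mathbb R$ for which some $V\in C^2(\mathbb R^n;\mathbb R_{\ge0})$ satisfies

$$
\mathcal LV\le u^\top y-k\qquad\text{for all }u\text{ and all }|x|\ge R. \tag{3}
$$

A controller *excludes* $\mathbb B_R$ if $\tau_R=\infty$ almost surely. The *exclusion power* $\Pi(R)$ is the infimum of the numbers $p$ such that, from every initial state outside $\mathbb B_R$, some $p$-passive controller excludes $\mathbb B_R$.

The function $k(\cdot)$ is nondecreasing. The recurrence argument used in [3] gives $k\le\Pi$.

**Theorem 1 (Loss of Exclusion).** *If $p<k(R)$, then $\mathrm E\tau_R<\infty$ for every $p$-passive controller and every initial state.*

*Proof.* Choose $V$ and $k>p$ satisfying (3). Up to time $\tau_R$, the process $V(x_t)+S_t+(k-p)t$ is a nonnegative local supermartingale. Hence $(k-p)\mathrm E\tau_R\le V(x_0)+\mathrm ES_0$. ∎

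### 3.2. Problem setting

The problem is to reverse this implication. The following assumptions hold until the end of Section 4.

**(A1)** $n\ge2$, $B\ne0$, $h$ is bounded, and $hh^\top\ge\nu I$ for some $\nu>0$.

**(A2)** There are $\delta,c_0>0$ and $V_0\in C^2(\mathbb R^n;\mathbb R_{\ge0})$ with bounded Hessian such that $\mathcal LV_0\le u^\top y+c_0-\delta|x|^2$ for all $x$ and $u$.

Since $u$ is arbitrary, (A2) gives $y=B^\top\nabla V_0$. With $q=-\mathcal L_0V_0$ we therefore have

$$
\mathcal LV_0=u^\top y-q,\qquad \delta|x|^2-c_0\le q(x)\le c(1+|x|^2). \tag{4}
$$

A nonnegative function with bounded Hessian satisfies $|\nabla V_0|^2\le cV_0$. Also, (4) gives $|f||\nabla V_0|\ge\delta|x|^2-c$. Consequently, for integers $j\ge1$,

$$
c^{-1}|x|^2-c\le V_0\le c(1+|x|^2),\qquad \mathcal L_0V_0^j\le jV_0^{j-1}(c_j-q). \tag{5}
$$

Finally, for each $\eta>0$ there is $c_\eta$ such that

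$$
|q(x)-q(x')|\le\eta(1+|x|^2)+c_\eta|x-x'|^2. \tag{6}
$$

For the term $f^\top\nabla V_0$, this follows from the Lipschitz bounds and Young's inequality. For the trace term, it follows from boundedness and local uniform continuity.

## 4. Converse theory of stochastic weak passivity

We measure how much energy can be gained before the state hits a ball. If the gain is unbounded, it pays for returning the state to a safe position and starting again. If it is bounded, it can be smoothed into a storage function.

### 4.1. Basic concepts

Fix $p\in\mathbb R$ and radii $0<R<r_1<r_2<r_3<R'$. Put $\gamma=c_0+|p|$, so that $p-q\le\gamma-\delta|x|^2$. Choose $\rho>R'$ such that

$$
q(x)\ge|p|+\tfrac\delta2|x|^2\qquad\text{for }|x|\ge\rho,
$$

and let $\Gamma=\{|x|=\rho\}$. Choose $K$ so that

$$
\Psi(x):=K(1+|x|^2)\ \ge\ 2V_0(x)+\max_{\mathbb B_\rho}|q-p|.
$$

The choices of $\rho$ and $K$ do not depend on $R,r_1,r_2,r_3$.

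The next definition is a stopped version of Willems' available storage [1]. The perturbation $e$ follows Krylov's method of shaking the coefficients [15].

**Definition 4 (Stopped Available Storage).** An *$\varepsilon$-strategy* consists of a filtered probability space with a Wiener process, a bounded progressively measurable input $u$, a progressively measurable process $e$ with $|e|\le\varepsilon$, and a stopping time $\theta$. It drives the equation

$$
dx=(f(x+e)+Bu)\,dt+h(x+e)\,d\omega. \tag{7}
$$

For a horizon $T$ and a radius $r>0$, its payoff is

$$
G=\int_0^\tau(p-q(x_t))\,dt-\Psi(x_\tau),\qquad \tau=\theta\wedge\tau_r\wedge T.
$$

Let $v_{r,\varepsilon}(T,x)$ be the supremum of $\mathrm EG$ over $\varepsilon$-strategies with $x_0=x$. Let $M_{r,\varepsilon}(T)$ be the supremum when $x_0$ may also be any square-integrable $\mathcal F_0$-measurable variable.

For a stopping time $\varsigma$, we write $G^\varsigma=\int_\varsigma^\tau(p-q)\,dt-\Psi(x_\tau)$ on $\{\varsigma<\tau\}$, and $G^\varsigma=0$ elsewhere.

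### 4.2. Properties of the available storage

**Lemma 2.** *Write $v=v_{r,\varepsilon}$ and $M=M_{r,\varepsilon}$.*

1. *We have $-\Psi\le v(T,\cdot)\le M(T)\le\gamma T$. Both $v$ and $M$ are nondecreasing in $T$ and nonincreasing in $r$.*
2. *For a fixed strategy, $\mathrm EG$ is continuous in $(T,x)$. Hence $v$ is lower semicontinuous.*
3. *For any strategy started at $x$, any $s>0$, and any stopping time $\varsigma\le s\wedge\tau_r$,*
$$
v(T+s,x)\ge\mathrm E\Big[\int_0^\varsigma(p-q(x_t))\,dt+v(T,x_\varsigma)\Big].
$$
4. *For any stopping time $\varsigma$, $\mathrm E[G^\varsigma\mid\mathcal F_\varsigma]\le M(T)$ on $\{\varsigma<\tau\}$.*

*Proof.* Part 1 follows from $p-q\le\gamma$ and the freedom to stop early.

For part 2, solutions of (7) depend continuously on $x$ in mean square, uniformly on finite intervals. Their suprema have locally bounded moments. Near the sphere $|x|=r$, the process $|x_t|$ has bounded drift and nondegenerate diffusion. By a time change and the law of the iterated logarithm, it enters $[0,r)$ immediately after $\tau_r$. Thus $\tau_r\wedge T$ is continuous in probability in $(T,x)$, and uniform integrability gives the claim.

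For part 3, the Lindelöf property and part 2 show that $v(T,\cdot)$ is the supremum of the mean payoffs of countably many strategies. Place independent copies of the first $N$ of them on a product space. At time $\varsigma$, continue with the noise increments, inputs and stopping rule of the one that is best at $x_\varsigma$. Let $N\to\infty$ and use monotone convergence.

For part 4, condition on an event in $\mathcal F_\varsigma$ that has positive probability and lies in $\{\varsigma<\tau\}$. Shifting time by $\varsigma$ gives a strategy with a random initial state and payoff $G^\varsigma$. ∎

The next lemma shows that $\Psi$ pays for a safe return to $\Gamma$. Its singular feedback is of the type used in funnel control [16].

**Lemma 3 (Safe Return).** *From every $x$ with $|x|>R$, some input brings the state of (1) to $\Gamma$ at a time $\varsigma<\tau_R$, with*

$$
\mathrm E\int_0^\varsigma(q(x_t)-p)\,dt\le\Psi(x).
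$$

*The rule is measurable in $x$. Every moment of $\varsigma+\sup_{t\le\varsigma}|x_t|$ is bounded by a polynomial in $|x|$.*

*Proof.* Suppose first that $|x|\ge\rho$, and use $u=0$. Before $\varsigma$ we have $q-p\le2q$, and (4) gives $\mathrm E\int_0^\varsigma q\,dt\le V_0(x)$. This proves the cost bound.

In the same region $\mathcal L_0V_0\le-(1+V_0)/c$, so $\mathrm Ee^{\varsigma/c}\le1+V_0(x)$. By (5), $\mathcal L_0V_0^j$ is bounded above by a constant $c_j'$. Therefore

$$
\lambda^j\,\mathrm P\Big(\sup_{t\le\varsigma}V_0(x_t)\ge\lambda\Big)\le V_0(x)^j+c_j'\,\mathrm E\varsigma
$$

for all $j$ and $\lambda>0$. The moment bounds follow.

Now suppose that $R<|x|<\rho$, and put $a=(|x|-R)/2$. Let $P$ be the orthogonal projection onto $\operatorname{ran}B$. Fix a unit vector $b\in\operatorname{ran}B$, and change its sign if needed so that $b^\top x\ge0$. Define

$$
z_t=(I-P)(x_t-x),\qquad \lambda_t=t+|z_t|^2/a^2,\qquad w_t=P(x_t-x)-2\rho\lambda_tb.
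$$

The input does not appear in $dz$ or $d\lambda$, and $w_t\in\operatorname{ran}B$. We can therefore choose a feedback, locally Lipschitz on $\{|w|<a\}$, that gives $w$ the drift $-w/(a^2-|w|^2)^2$.

Until $\lambda_t$ reaches $1$, the diffusion coefficient of $w$ is bounded. The drift of $-\log(1-|w|^2/a^2)$ is then at most

$$
-\frac{2|w|^2}{(a^2-|w|^2)^3}+\frac{c_a}{(a^2-|w|^2)^2},
$$

which is bounded above. Hence $|w_t|<a$ almost surely during this period. Since also $|z_t|\le a$,

$$
|x_t|\ge|x+2\rho\lambda_tb|-|z_t+w_t|>\max\{|x|,2\rho\lambda_t\}-2a.
$$

Thus $|x_t|>R$ throughout, and $|x_t|>\rho$ when $\lambda_t=1$. The state reaches $\Gamma$ before time $1$ and stays in $\mathbb B_\rho$ until then. This gives the required bounds. ∎

We now show that a large gain from one initial state gives a gain from every point of $\Gamma$. The proof uses coupling by change of measure, as in [17].

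**Lemma 4 (Spreading of the Gain).** *If $\sup_TM_{r_2,0}(T)=\infty$, then $v_{r_1,0}(T,\cdot)>1$ on $\Gamma$ for some $T$.*

*Proof.* Let $L>0$ be a Lipschitz constant for $f$ and for $h$ in the Frobenius norm. Fix $a>0$ with

$$
8a<\min\Big\{\frac14,\ r_2-r_1,\ \frac1{2(L+L^2)}\Big\},
$$

and fix a finite $a$-net of the annulus $\{r_2\le|x|\le\rho\}$. Take $T\ge1$ with $M:=M_{r_2,0}(T)\ge16(1+\gamma)$. All constants below are independent of $T$.

*Step 1: locating the initial state.* Choose a strategy and an initial state with $\mathrm EG\ge M-1$. The running payoff is negative before $\tau_\rho$, so $G\le G^{\tau_\rho}$. Split the event $\{\tau_\rho<\tau\}$ according to the net point nearest to $x_{\tau_\rho}$. On one of the pieces, the conditional mean of $G^{\tau_\rho}$ is at least $M-1$. After conditioning and shifting time, we may assume

$$
\mathrm EG\ge M-1,\qquad |x_0-x_*|\le a
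$$

for a net point $x_*$.

*Step 2: the first unit of time.* For $s\le1$, put $Y_s=\mathrm E[G^s\mid\mathcal F_s]$. Lemma 2 gives $Y_s\le M$. Also,

$$
G-G^s\le\gamma-\delta\int_0^{s\wedge\tau}|x_t|^2dt-K|x_\tau|^2\mathbf 1_{\{\tau\le s\}}.
$$

Taking expectations yields

$$
\mathrm E(M-Y_s)+\delta\,\mathrm E\int_0^{s\wedge\tau}|x_t|^2dt+K\,\mathrm E\big[|x_\tau|^2\mathbf 1_{\{\tau\le s\}}\big]\le1+\gamma.
$$

The case $s=1$ bounds $\int_0^1\mathrm E|x_{t\wedge\tau}|^2dt$. We can thus fix $s\in[\frac12,1]$ with

$$
\mathrm E\Big[\int_0^{s\wedge\tau}|x_t|^2dt+|x_{s\wedge\tau}|^2\Big]\le c,\qquad \mathrm P(Y_s<M/2)\le\tfrac18. \tag{8}
$$

*Step 3: coupling.* Let $x_0'$ be any point with $|x_0'-x_*|\le a$. With the same input process, solve

$$
dx'=(f(x')+Bu)\,dt+h(x')(d\omega-g\,dt),
$$

where $\Delta=x'-x$ and

$$
g=h^\top(hh^\top)^{-1}(x')\,\frac{\Delta}{|\Delta|}\,\mathbf 1_{\{t<\varsigma\}}.
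$$

Let $Z$ be the stochastic exponential of $\int g^\top d\omega$. The time $\varsigma$ is the first time at which $|\Delta|\in\{0,8a\}$, or $Z=8$, or $t=\frac12$.

The input cancels in $d\Delta$. Before $\varsigma$, the drift of $|\Delta|$ is at most $(L+L^2)|\Delta|-1\le-\frac12$. Hence $|\Delta_t|+t/2$, stopped at $\varsigma$, is a nonnegative supermartingale with initial value at most $2a$. It follows that

$$
\mathrm P\big(|\Delta_\varsigma|=8a\text{ or }\varsigma=\tfrac12\big)\le\tfrac14.
$$

Also $\mathrm P(Z_\varsigma=8)\le\frac18$. By (8), the event

$$
H=\{\Delta_\varsigma=0,\ Y_s\ge M/2\}\in\mathcal F_s
$$

has probability at least $\frac12$.

Under $d\mathrm Q=Z_\varsigma\,d\mathrm P$, the process $x'$ solves (1) with the Wiener process $\omega-\int g\,dt$. We have $\mathrm Q\le8\mathrm P$. Since $|g|^2\le1/\nu$, the Cauchy–Schwarz inequality gives

$$
\mathrm Q(H)\ge\mathrm P(H)^2/\mathrm EZ_\varsigma^{-1}\ge e^{-1/\nu}/4.
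$$

On $H$ we have $\tau>s$, the paths agree from time $s$ on, and $|x_t'|>r_1$ up to time $\tau$. Give $x'$ the stopping rule equal to $\tau$ on $H$ and to $s\wedge\tau$ elsewhere. Its payoff for the radius $r_1$ is at least

$$
\mathbf 1_HG^s-c\Big(1+\int_0^{s\wedge\tau}|x_t'|^2dt+|x'_{s\wedge\tau}|^2\Big).
$$

This bound includes the case of an earlier hit of $\mathbb B_{r_1}$, where $\Psi$ is bounded.

Gronwall's inequality gives $\mathrm E\sup_{t\le1}|\Delta_t|^2\le c$. By (8) and $\mathrm Q\le8\mathrm P$, the bracket has bounded $\mathrm Q$-mean. The first term has $\mathrm Q$-mean $\mathrm E[Z_\varsigma\mathbf 1_HY_s]\ge\mathrm Q(H)M/2$. We conclude that

$$
v_{r_1,0}(T,x_0')\ge M/c-c\qquad\text{whenever }|x_0'-x_*|\le a. \tag{9}
$$

*Step 4: starting from $\Gamma$.* Use $u=0$ for one unit of time. Since $n\ge2$, the exterior of $\mathbb B_{r_1}$ is connected. The event $\{\tau_{r_1}>1,\ |x_1-x_*|<a\}$ therefore has positive probability. This probability is lower semicontinuous in the starting point. It is thus bounded below on $\Gamma$, uniformly over the finitely many net points.

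Lemma 2(3), together with (9) and $v\ge-\Psi$, gives $v_{r_1,0}(T+1,\cdot)\ge M/c-c$ on $\Gamma$. Since $M$ can be taken arbitrarily large, the lemma follows. ∎

**Lemma 5 (Excluding Controller).** *Suppose that $v_{r_1,0}(T,\cdot)>1$ on $\Gamma$. Then there is $p'<p$ such that, from every initial state outside $\mathbb B_R$, some controller excludes $\mathbb B_R$ and satisfies (2) with $p'$ in place of $p$.*

*Proof.* By Lemma 2(2) and compactness, there are finitely many strategies such that at each point of $\Gamma$ one of them has mean payoff above $1$.

First bring the state to $\Gamma$ by Lemma 3, arriving at time $t_0$. Then repeat the following cycle with fresh randomness: run a suitable one of these strategies until its time $\tau$, and return to $\Gamma$ by Lemma 3. Let $t_j$ be the end of the $j$th cycle.

The state never meets $\mathbb B_R$. The first phase of each cycle lasts at most $T$ and has conditional mean duration at least $1/\gamma$. By the conditional Borel–Cantelli lemma, $t_j\to\infty$ almost surely.

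The length of a cycle, and the supremum of $|x|$ during it, have conditional moments of all orders bounded uniformly in $j$. By Lemma 3,

$$
\mathrm E\Big[\int_{t_{j-1}}^{t_j}(q-p)\,dt\ \Big|\ \mathcal F_{t_{j-1}}\Big]\le-1.
$$

Choose $p'<p$ so that the same bound holds with $p'$ and $-\frac12$ in place of $p$ and $-1$. By (4),

$$
\int_0^t(u^\top y-p')\,ds=V_0(x_t)-V_0(x_0)+X_t,
$$

where $X_t=\int_0^t(q-p')\,ds-\int_0^t\nabla V_0^\top h\,d\omega$.

Put $t_{-1}=0$, and let $\zeta_j$ be the supremum of $V_0(x_t)+|X_t-X_{t_{j-1}}|$ over $[t_{j-1},t_j]$. The Burkholder–Davis–Gundy inequality gives $\sup_j\mathrm E\zeta_j^6<\infty$. The Doob decomposition gives $X_{t_j}\le\zeta_0+N_j-j/2$, where $N$ is a martingale with $N_0=0$ and $\mathrm E|N_j|^6\le cj^3$. Therefore

$$
\sup_t\int_0^t(u^\top y-p')\,ds\le\zeta_0+\zeta_1+\sum_{j\ge1}(N_j+\zeta_{j+1}-j/2)^+.
$$

The $j$th summand has mean at most $cj^3/j^5$, so the right side is integrable. ∎

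We turn to the case in which the gain is bounded.

**Lemma 6 (Smoothing).** *Suppose that $\sup_TM_{r_2,0}(T)<\infty$. Then there is $K'$ such that, for every $\eta>0$, some smooth $\varphi$ with $|\varphi|\le K'(1+|x|^2)$ satisfies*

$$
\mathcal L\varphi\le q-p+\eta(1+|x|^2)\qquad\text{for all }u\text{ and all }|x|\ge R'. \tag{10}
$$

*Proof.* Put $\bar M=1+\max\{0,\sup_TM_{r_2,0}(T)\}$. We first claim that, for each $T$,

$$
M_{r_3,\varepsilon}(T)\le\bar M\qquad\text{for all sufficiently small }\varepsilon. \tag{11}
$$

It suffices to consider $\varepsilon$-strategies with $\mathrm EG\ge0$. These satisfy $\mathrm E[\int_0^\tau|x_t|^2dt+|x_\tau|^2]\le c_T$. Let $x'$ solve (1) with the same input, noise and initial state. The input cancels in the difference, so

$$
\mathrm E\sup_{t\le T}|x_t-x_t'|^2\le c_T\varepsilon^2.
$$

Let $\tilde G$ be obtained from $G$ by replacing $x$ with $x'$ while keeping $\tau$. By (6) and its analogue for $\Psi$, we have $\mathrm E|\tilde G-G|\to0$ as $\varepsilon\to0$, uniformly over these strategies.

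With stopping rule $\tau$ and radius $r_2$, the payoff of $x'$ equals $\tilde G$ unless $x'$ hits $\mathbb B_{r_2}$ before $\tau$. That event has probability at most $c_T\varepsilon^2/(r_3-r_2)^2$. On it, the payoff is at least $\tilde G-\gamma T-K(1+r_2^2)$. This proves (11).

Now fix $T$, and take $0<\varepsilon<\min\{1,R'-r_3\}$ so small that (11) holds for $T+1$. Write $v=v_{r_3,\varepsilon}$. Let $\mu$ be a smooth probability density supported in $\mathbb B_\varepsilon$, and define

$$
\varphi(x)=\frac1T\int_0^T\!\!\int v(t,x-e)\,\mu(e)\,de\,dt.
$$

Then $\varphi$ is smooth and $-\Psi*\mu\le\varphi\le\bar M$. This gives a constant $K'$ independent of $T$ and $\varepsilon$.

Let $|x|\ge R'$, and let $x_t$ solve (1) from $x$ with a constant input $u$. For $s\le1$, let $\varsigma$ be the minimum of $s$ and the exit time from the ball of radius $(R'-r_3-\varepsilon)/2$ around $x$. For each constant $e$ with $|e|\le\varepsilon$, the process $x_t-e$ solves (7) and stays outside $\mathbb B_{r_3}$ up to $\varsigma$.

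Apply Lemma 2(3) to this process, and average over $e$ and over the horizon $t\in[0,T]$. We obtain

$$
\begin{aligned}
\mathrm E\Big[\int_0^\varsigma(p-q*\mu)(x_t)\,dt+\varphi(x_\varsigma)\Big]
&\le\frac1T\int_s^{T+s}\!\!\int v(t,x-e)\mu(e)\,de\,dt\\
&\le\varphi(x)+\frac sT\big(\bar M+\Psi*\mu(x)\big).
\end{aligned}
$$

Dynkin's formula and $s\to0$ give

$$
\mathcal L\varphi\le q*\mu-p+(\bar M+\Psi*\mu)/T.
$$

Choose $T$ large and then $\varepsilon$ small. Inequality (10) follows from (6). ∎

**Lemma 7 (Storage Function).** *Let $0<\eta\le\delta/2$. If a $C^2$ function $\varphi$ of at most quadratic growth satisfies (10), then*

$$
k(R')\ge p-\eta\big(1+2(c_0+|p|)/\delta\big).
$$

*Proof.* Put $\lambda=2\eta/\delta$ and $V=V_0+(1-\lambda)\varphi$. For $|x|\ge R'$,

$$
\mathcal LV-u^\top y\le-\lambda q-(1-\lambda)p+\eta(1+|x|^2)\le-p+\eta+\lambda(c_0+|p|)-\eta|x|^2.
$$

It remains to show that $V$ is bounded below. By this inequality and (5), there is a closed ball outside which $\mathcal L_0V<0$ and $\mathcal L_0V_0^2\le0$. For $\alpha>0$, the function $V+\alpha V_0^2$ tends to infinity and so attains its minimum. At a minimum point $\mathcal L_0(V+\alpha V_0^2)\ge0$, so that point lies in the ball. Letting $\alpha\to0$ shows that $V$ is bounded below by its minimum on the ball. Adding a constant makes $V$ nonnegative. ∎

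### 4.3. Exclusion theorems

**Theorem 2 (Exclusion Power Theorem).** *Assume (A1) and (A2). Let $0<R<R'$ and $p>k(R')$. Then, from every initial state outside $\mathbb B_R$, some controller excludes $\mathbb B_R$ and satisfies (2). Consequently*

$$
k(R)\le\Pi(R)\le\lim_{R'\downarrow R}k(R'),
$$

*and $\Pi(R)=k(R)$ for all but countably many $R$.*

*Proof.* If $\sup_TM_{r_2,0}(T)$ were finite, Lemmas 6 and 7 would give $k(R')\ge p$. It is therefore infinite, and Lemmas 4 and 5 supply the controller. The lower bound is Theorem 1. The last assertion holds because $k$ is monotone. ∎

Let $R_*$ be the infimum of the radii with which (1) is strictly state weakly passive.

**Theorem 3 (Least Radius Theorem).** *Assume (A1) and (A2). Then $0<R_*<\infty$, and the following hold for every initial state outside $\mathbb B_R$.*

1. *If $R>R_*$, there is $p>0$ such that $\mathrm E\tau_R<\infty$ under every $p$-passive controller.*
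2. *If $R<R_*$, then for every $p>0$ some $p$-passive controller excludes $\mathbb B_R$.*
3. *If $k(R')<0$ for some $R'>R$, then a passive controller excludes $\mathbb B_R$. This is the case for all sufficiently small $R$.*

*Proof.* Strict state weak passivity with radius $R$ implies $k(R)>0$. Conversely, suppose that $V$ satisfies (3) with $k>0$. Then $(1-\lambda)V+\lambda V_0$ proves strict state weak passivity with radius $R$ when $\lambda>0$ is small. Thus $k>0$ on $(R_*,\infty)$ and $k\le0$ on $(0,R_*)$. Moreover $k(R)\ge\delta R^2-c_0$, so $R_*<\infty$. By Theorems 1 and 2, it remains only to show that $k(R)<0$ for small $R$.

Take $p=0$ and $R'=1$ in Section 4.1, and use the bounded feedback $u=-y/(1+|y|)$. By (4) and (5), the closed loop is ergodic and $\sup_T\mathrm E\Psi(x_T)<\infty$. The output $y=B^\top\nabla V_0$ is not identically zero, because $V_0$ is radially unbounded. Hence

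$$
-\mathrm E\int_0^Tq\,dt\ge-V_0(x_0)+\mathrm E\int_0^T\frac{|y|^2}{1+|y|}\,dt\longrightarrow\infty.
$$

From a point of $\Gamma$ the origin is never hit, so $\tau_r\to\infty$ as $r\to0$. For each $x\in\Gamma$ we therefore have $v_{r,0}(T,x)>1$ for some large $T$ and small $r$. By Lemma 2(1), Lemma 2(2) and compactness, one pair $(T,r)$ works on all of $\Gamma$. Lemma 5 with $r_1=r$, followed by Theorem 1, gives $k(R)\le p'<0$ for each $R<r$. ∎

**Remark 1.** In part 3 the controller satisfies (2) with $p=0$. Suppose it is switched off when $\int_0^tu^\top y\,ds$ first reaches a level $E$. It then delivers at most the energy $E$ along every path. By Markov's inequality, it still keeps the state out of the ball forever with probability at least $1-c/E$.

**Remark 2.** The function $k$ may vanish on an interval ending at $R_*$. On such an interval we obtain exclusion with arbitrarily small power, and we do not claim exclusion with zero power. Theorem 5 rules out such an interval for linear systems.

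## 5. Applications

### 5.1. Application to linear systems

Consider

$$
dx=(Ax+Bu)\,dt+\sigma\,d\omega,\qquad y=Cx. \tag{12}
$$

Fang and Gao [3] proved that (12) is weakly passive if there is a matrix $D$ with

$$
D=D^\top>0,\qquad C=B^\top D,\qquad DA+A^\top D<0. \tag{13}
$$

The following converse does not assume (A1) or (A2). It places no growth condition on the storage function.

**Theorem 4 (KYP Lemma for Weak Passivity).** *Suppose that $Ce^{At}\sigma$ is not identically zero. Then (12) is weakly passive with some radius if and only if (13) has a solution.*

*Proof.* For sufficiency, take $V=\frac12x^\top Dx$. For necessity, let $V$ be a storage function with radius $R$. Outside $\mathbb B_R$ we have

$$
B^\top\nabla V=Cx,\qquad \mathcal L_0V\le0.
$$

If $Bv=0$, then $v^\top C=0$. We may therefore restrict the ports and assume that $B$ is injective. Differentiating the first identity shows that $CB$ is symmetric. On the whole space,

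$$
\mathcal LV\le u^\top y+c_1(1+|u|)\mathbf 1_{\mathbb B_R}
$$

for some constant $c_1$.

Put $\hat A=A-BC$, and let $d\zeta=\hat A\zeta\,dt+\sigma\,d\omega$ with $\zeta_0=0$. Output feedback preserves the unobservable subspace, so $Ce^{\hat At}\sigma\not\equiv0$. By analyticity, there is $\beta>0$ with $\mathrm E|C\zeta_t|^2\ge\beta$ for $t\ge1$.

Let $\dot\xi=A\xi+Bw$ be a deterministic trajectory with continuous $w$, and let $\Lambda\ge0$. Then $x=\Lambda\xi+\zeta$ solves (12) with $u=\Lambda w-C\zeta$. Itô's formula, localization and $V\ge0$ give

$$
\beta\le\liminf_{T\to\infty}\frac1T\int_0^T\Big(\Lambda^2w^\top C\xi+c_1\mathrm E\big[(1+|u|)\mathbf 1_{\mathbb B_R}(x)\big]\Big)dt. \tag{14}
$$

*Step 1: $\hat A$ is Hurwitz.* Otherwise $\dot\xi=\hat A\xi$ has a real solution with $|\xi_t|\ge1$ for all $t\ge0$. Take $w=-C\xi$. Then $w^\top C\xi\le0$, and $u=-Cx$ is bounded on $\mathbb B_R$.

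Project $\zeta_t$ onto the direction of $\xi_t$. A centered real Gaussian variable lies in an interval of length $2R$, at distance at least $\Lambda-R$ from zero, with probability at most $2R/(\Lambda-R)$. This bounds $\mathrm P(x_t\in\mathbb B_R)$ and contradicts (14) for large $\Lambda$.

*Step 2: finite frequencies.* We claim that, for real $\varpi$ and complex $\xi_0\ne0$ and $w_0$,

$$
i\varpi\xi_0=A\xi_0+Bw_0\quad\Longrightarrow\quad\operatorname{Re}(w_0^*C\xi_0)>0. \tag{15}
$$

Suppose this fails. We find a real periodic or constant trajectory that avoids the origin and along which $w^\top C\xi$ has nonpositive mean.

- If $\varpi=0$, the real or the imaginary part of $(\xi_0,w_0)$ serves.
- If $\varpi\ne0$ and $\operatorname{Re}\xi_0,\operatorname{Im}\xi_0$ are independent, take $\operatorname{Re}(e^{i\varpi t}(\xi_0,w_0))$.
- Otherwise, multiply by a phase to make $\xi_0$ real, and take the constant pair $(\xi_0,\operatorname{Re}w_0)$.

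By Step 1, $\zeta_t$ has bounded covariance. Chebyshev's inequality gives $\mathrm P(x_t\in\mathbb B_R)\le c/\Lambda^2$ for large $\Lambda$, and on this event $|u|\le c\Lambda$. This contradicts (14).

*Step 3: infinite frequency.* We claim that

$$
v^\top CABv<0\qquad\text{for all real }v\ne0. \tag{16}
$$

Put $b=Bv$ and $l=C^\top v$. The function $b^\top\nabla V-l^\top x$ has compact support. Hence there are $C^2$ functions $V_\pm$ such that

$$
V(x+tb)=V_\pm(x)+t\,l^\top x+\tfrac12t^2\,l^\top b \tag{17}
$$

for large $\pm t$, locally uniformly in $x$. The differences $V_\pm-V$ are bounded. The function $V_+-V_-$ is constant along lines parallel to $b$, and vanishes on those that miss $\mathbb B_R$. Differentiating (17) and using the symmetry of $CB$ gives $B^\top\nabla V_\pm=Cx$ everywhere.

For large $\pm t$,

$$
0\ge(\mathcal L_0V)(x+tb)=\mathcal L_0V_\pm(x)+t\,g_\pm(x)+t^2\,l^\top Ab,
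$$

where $g_\pm=(Ab)^\top\nabla V_\pm+l^\top Ax$. If (16) fails, then $l^\top Ab=0$ and $g_+\le0\le g_-$. Thus $V_+-V_-$ is nonincreasing in the direction $Ab$.

If $Ab$ is a multiple of $b$, then $V_+-V_-$ is constant in that direction. If not, it vanishes at both ends of every line in that direction, and so vanishes identically. In either case $g_+=g_-=0$, and therefore $\mathcal LV_+\le u^\top y$ everywhere. Since $V_+$ is bounded below, (14) holds with $c_1=0$ and $\Lambda=0$. This is a contradiction.

The matrix $CB$ is also invertible. If $CBv=0$, then $l^\top b=0$, so (17) and $V\ge0$ force $l=0$. By (16), $v=0$.

*Step 4: the matrix $D$.* Write $x=z+Bv$ with $z\in\ker C$. In these coordinates the deterministic system is

$$
\dot z=A_{11}z+A_{12}v,\qquad \dot v=A_{21}z+A_{22}v+u,\qquad y=CBv.
$$

Put $F(z,v)=\operatorname{Re}\big(v^*CB(A_{21}z+A_{22}v)\big)$.

Suppose that $(z,v)\ne0$ and $i\varpi z=A_{11}z+A_{12}v$. Apply (15) with $w_0=i\varpi v-A_{21}z-A_{22}v$. Since $CB$ is symmetric, this gives $F(z,v)<0$. The case $v=0$ shows that $A_{11}$ has no imaginary eigenvalue. By (16), $F(0,v)<0$ for $v\ne0$.

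Lemma 1 now gives $P$ such that $D=\operatorname{diag}(P,CB)$ satisfies $C=B^\top D$ and $DA+A^\top D<0$. If $\ker C=\{0\}$, the block $P$ is absent. Finally,

$$
D\hat A+\hat A^\top D=DA+A^\top D-2C^\top C<0.
$$

Since $\hat A$ is Hurwitz, $D>0$. ∎

**Remark 3.** Consider the damped oscillator $dx_1=x_2\,dt$, $dx_2=(-x_1-x_2+u)\,dt+d\omega$, with $y=x_2$. The identity $C=B^\top D$ forces $(DA+A^\top D)_{11}=0$. By Theorem 4, no storage function makes this system weakly passive with any radius.

**Theorem 5 (Least Radius of a Linear System).** *Let $n\ge2$, $\sigma\sigma^\top>0$ and $C\ne0$. Suppose that (12) is weakly passive with some radius, and let $0<R<R_*$. Then (12) is not weakly passive with radius $R$, and from every initial state outside $\mathbb B_R$ some passive controller excludes $\mathbb B_R$.*

*Thus $R_*$ is both the infimum of the stochastic passive radii and the supremum of the radii that passive controllers can exclude.*

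*Proof.* By Theorem 4, (A1) and (A2) hold with $V_0=\frac12x^\top Dx$. Put $\Sigma=\sigma\sigma^\top$ and $N=-\frac12(DA+A^\top D)$, so that

$$
q(x)=x^\top Nx-\tfrac12\operatorname{tr}(D\Sigma).
$$

Let $Q>0$ solve $\hat AQ+Q\hat A^\top+\Sigma=0$. Multiplying by $D$ and taking traces gives

$$
\tfrac12\operatorname{tr}(D\Sigma)-\operatorname{tr}(NQ)=\operatorname{tr}(CQC^\top)=:\beta>0. \tag{18}
$$

Take $p=0$ and $R<R'<R''<R_*$. We show that $\sup_TM_{r_2,0}(T)=\infty$. Suppose not. For small $\varepsilon>0$, take $\varphi$ from Lemma 6 with $\eta=\varepsilon^3$. Put $\kappa^2=1+\varepsilon^2$ and $\psi(x)=\kappa^2\varphi(x/\kappa)$. For $|x|\ge\kappa R'$, inequality (10) gives $B^\top\nabla\psi=0$ and

$$
(Ax)^\top\nabla\psi+\tfrac{\kappa^2}2\operatorname{tr}(\Sigma\nabla^2\psi)\le x^\top Nx-\tfrac{\kappa^2}2\operatorname{tr}(D\Sigma)+\varepsilon^3(\kappa^2+|x|^2). \tag{19}
$$

The Gaussian law with mean zero and covariance $\varepsilon^2Q$ is invariant for

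$$
\mathcal G=(\hat A\zeta)^\top\nabla_\zeta+\tfrac{\varepsilon^2}2\operatorname{tr}(\Sigma\nabla_\zeta^2).
$$

Multiply its density by a fixed smooth even cutoff that equals one near zero and is supported in $\mathbb B_{(R''-R')/2}$. Normalize the result, and call it $\mu$. The Gaussian tails give

$$
\|\mathcal G^*\mu\|_{L^1}=o(\varepsilon^2),\qquad \int\zeta^\top N\zeta\,\mu(\zeta)\,d\zeta=\varepsilon^2\operatorname{tr}(NQ)+o(\varepsilon^2).
$$

Let $\tilde\varphi(x)=\int\psi(x+\zeta)\mu(\zeta)\,d\zeta$. For $|x|\ge R''$ and small $\varepsilon$, evaluate (19) at $x+\zeta$ and integrate against $\mu$. Because $B^\top\nabla\psi=0$, the left side equals

$$
\mathcal L\tilde\varphi(x)+\int\psi(x+\zeta)\,\mathcal G^*\mu(\zeta)\,d\zeta
$$

for every $u$. The constant $K'$ in Lemma 6 does not depend on $\eta$, so the integral is $o(\varepsilon^2)(1+|x|^2)$. By (18),

$$
\mathcal L\tilde\varphi\le q-\beta\varepsilon^2+o(\varepsilon^2)(1+|x|^2)\qquad\text{for }|x|\ge R''.
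$$

Lemma 7, applied with $\beta\varepsilon^2$ and $R''$ in place of $p$ and $R'$, gives $k(R'')>0$ for small $\varepsilon$. This contradicts $R''<R_*$.

Lemmas 4 and 5 now give an excluding controller that is $p'$-passive for some $p'<0$. By Theorem 1, $k(R)\le p'<0$, so the system is not weakly passive with radius $R$. The last assertion follows from Theorem 3(1). ∎

### 5.2. Application to a nonlinear system

Consider $x=(z,y)\in\mathbb R^2$ with

$$
dz=-\Phi'(z)\,dt+d\omega_1,\qquad dy=(-y+u)\,dt+\sigma\,d\omega_2,\qquad \sigma>0. \tag{20}
$$

Here $\Phi$ is smooth and even, $\Phi''$ is bounded, and $z\Phi'(z)\ge z^2/c-c$. Assumptions (A1) and (A2) hold with $V_0=|x|^2/2$. Let $\varrho$ be the probability density proportional to $e^{-2\Phi}$.

**Proposition 1.** *For system (20) and every $R>0$,*

$$
\Pi(R)=k(R)=\int_{-R}^R(R^2-z^2)\varrho(z)\,dz-\frac{\sigma^2}2.
$$

*In particular, $R_*\sim\big(3\sigma^2/(8\varrho(0))\big)^{1/3}$ as $\sigma\to0$.*

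*Proof.* Put $g(z)=(R^2-z^2)^+$ and $\bar g=\int g\varrho\,dz$. Define $U$ by $U(0)=0$ and

$$
U'(z)=\frac2{\varrho(z)}\int_0^z(g-\bar g)\varrho\,dt.
$$

Then $\frac12U''-\Phi'U'=g-\bar g$. The function $g$ is nonincreasing on $[0,\infty)$, and $\int_0^\infty(g-\bar g)\varrho\,dt=0$. Hence $U$ is even and nonnegative. Since $y^2\ge g(z)$ for $|x|\ge R$, the function $V=y^2/2+U(z)$ satisfies (3) with $k=\bar g-\sigma^2/2$.

Conversely, let $V$ satisfy (3). Then $\partial_yV=y$ outside the ball. For $y>\sqrt{g(z)}$ we thus have $V=y^2/2+U_1(z)$, where $U_1(z)=V(z,R)-R^2/2$. Letting $y\downarrow\sqrt{g(z)}$ in (3) gives

$$
\tfrac12U_1''-\Phi'U_1'\le g-\sigma^2/2-k.
$$

The function $U_1$ is bounded below. Itô's formula and the ergodicity of $z_t$ therefore give $k\le\bar g-\sigma^2/2$.

The resulting function $k(\cdot)$ is continuous, so Theorem 2 gives $\Pi=k$. It is strictly increasing, and $R_*$ is its zero. The asymptotic formula follows from $\bar g\sim\frac43\varrho(0)R^3$ as $R\to0$. ∎

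**Remark 4.** For $\Phi=z^2/2$, system (20) is linear. The solutions of (13) are $D=\operatorname{diag}(d,1)$ with $d>0$. The storage function $\frac12x^\top Dx$ gives the squared radius

$$
\frac{d+\sigma^2}{2\min\{d,1\}}\ge\frac12,
$$

which is also the value of the formula in [3]. The least radius, however, is of order $\sigma^{2/3}$. Quadratic storage functions can therefore miss it by an arbitrarily large factor.

## 6. Conclusions and future research

Under (A1) and (A2), the best dissipation rate outside a ball equals the least power needed to exclude that ball, for all but countably many radii. The least radius of strict state weak passivity is the point at which this power becomes positive. For linear systems in this class, it is also the least radius of weak passivity and the exact threshold for exclusion by passive controllers. For any linear system whose additive noise reaches the output, the matrix condition of [3] is necessary for weak passivity.

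The controllers constructed here use full information and unbounded inputs. The exclusion power for controllers that observe only the output may be larger, and it is not determined here. State-dependent input matrices, degenerate noise in Theorem 2, and the zero-power case of Remark 2 also remain open.
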